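# A UNIVERSALLY OPTIMAL STATIONARY MEMORYLESS BANDIT POLICY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiarmed bandit in which the player forgets everything at each change of arm. We construct one stationary policy, with no clock or counter carried between arms, that almost surely earns at least the long-run average of the best arm whenever the rewards are nonnegative stationary processes. No independence, mixing or moment condition is needed. For arbitrary bounded reward sequences its average regret tends to zero in mean. In that generality no stationary memoryless policy converges almost surely, but a counter of switches is enough to restore almost sure convergence.

*Keywords:* Multiarmed bandit; memoryless policy; stationary policy; average reward; upcrossing inequality

AMS Subject Classification: Primary 62L05; Secondary 60G10; 60G40

## 1. Introduction

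A player draws an arm at random from a possibly infinite set, pulls it for a while, discards it, and draws again. We call the time spent on one draw a *visit*. A policy is *memoryless* if the decision to end a visit uses no rewards from earlier visits. It is also *stationary* if every visit is governed by the same, possibly randomized, stopping rule applied to that visit's rewards. We ask whether such a policy can earn as much per pull as the best arm.

For Bernoulli arms, Herschkorn, Peköz and Ross [8] gave a nonstationary optimal policy, a stationary optimal policy that needs partial knowledge of the prior, and stationary $\varepsilon$-optimal policies that need none. They also discuss stationary policies that would be optimal for every prior. Peköz [10, Theorem 2.1] treated independent and identically distributed (i.i.d.) nonnegative rewards with uniformly bounded means and variances. His stationary Policy A approaches optimality as a parameter tends to infinity. His Policy B is exactly optimal, but must count its switches. Moreover, the tuning that makes either policy work can make the other the worst possible.

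For dependent rewards, the closest work we know is that of Feige, Koren and Tennenholtz [6]. In a related two-armed model they obtain sublinear expected regret for arbitrary bounded rewards, using a known horizon and information kept across switches. Their positive result for policies that use only the current visit, which they call semi-Markovian, assumes that the rewards of the two arms differ by the same constant at all times. The policies of [1] for arbitrary rewards, of [11] for ergodic rewards, and of [9] for small memory all carry information from one arm to the next.

We show that one stationary memoryless policy is exactly optimal, and that the independence and moment assumptions of [10] can be dropped at the same time. To our knowledge the first assertion is new even for i.i.d. rewards. We then determine what remains true for arbitrary reward sequences, and when randomized stopping can be avoided.

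Two ingredients are borrowed. Leaving an arm when its average falls below a target is a familiar device (see [3] and [5]). The principle that a bounded reward sequence is steady on most time scales was brought to bandit problems in [6], and we use it through Bishop's upcrossing inequality [4]. The main new ingredient is a nested joint distribution of targets and deadlines.

Section 2 states the results and Section 3 proves them.

## 2. Main results

Arms are drawn independently from a distribution $\pi$ on a set $S$. Arm $i$ pays $X_i(t)\in[0,\infty)$ if it is pulled at time $t=1,2,\dots$. The array $(X_i(t))$ is jointly measurable and independent of the player's random draws. Dependence between arms and over time is allowed. Let $I$ have distribution $\pi$, independently of the array, and put

$$\mu_i=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N X_i(t),\qquad \mu^*=\operatorname*{ess\,sup}_{i\sim\pi}\mu_i\in[0,\infty].$$

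Let $r_N$ be the average of the first $N$ rewards received. We call a policy *optimal* if $\liminf_N r_N\ge\mu^*$ almost surely.

The model of [10], with reward distributions $F_i$, is obtained by taking $X_i(t)=F_i^{-1}(U_t)$ for i.i.d. uniform variables $U_t$. We call this the *i.i.d. case*. In it, $\mu_i$ is the mean of $F_i$.

Our policy uses targets $\theta_k\ge0$ and a random index $K$ with $\mathrm P(K=k)=p_k$, $k\ge1$. Write $w_k=4^kp_k$. We require the following conditions, and Lemma 3.1 gives explicit sequences that satisfy them.

**(C1)** $w_k\to0$ and $\mathrm E[\theta_K2^K]<\infty$.

**(C2)** $\sum_{k:\theta_k=0}w_k=\infty$.

**(C3)** Whenever $0\le a<b$, every sufficiently large $k$ with $\theta_k\le a$ satisfies

$$\sum_{3k\le l<k',\ \theta_l\le b}w_l\ \ge\ 8^k,$$

where $k'$ is the first index after $k$ with $\theta_{k'}\le a$.

**Policy C.** Draw an arm and a fresh copy of $K$. Pull the arm $2^K$ times. Continue while the average reward of this visit is at least $\theta_K$, up to a total of $4^K$ pulls. Then forget everything and repeat.

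**Policy D.** Follow Policy C, but end the $m$th visit after $\lceil\sqrt m\rceil$ pulls if it has not already ended.

Policy C is stationary and memoryless. Policy D, like Policy B of [10], retains only the number of switches.

**Theorem 2.1.** *Suppose that the sequence $(X_I(t))_{t\ge1}$ is stationary, as it is when each arm's reward sequence is stationary. Then under Policy C*

$$\liminf_{N\to\infty}r_N\ge\mu^*\quad\text{almost surely.}$$

*In the i.i.d. case, if $\int_0^\infty\sup_i(1-F_i(x))\,\mathrm dx<\infty$, then $r_N\to\mu^*$ almost surely.*

The integral is finite under the assumptions of [10]. The first assertion allows infinite means and does not require ergodicity.

For arbitrary rewards we compare the policy with the best arms in hindsight. Fix $\beta\in(0,1]$ and $c>0$, neither of which the policies use, and let

$$v_N=\sup_{A:\,\pi(A)\ge\beta}\ \frac1{\pi(A)}\int_A\frac1N\sum_{t=1}^N\min(X_i(t),c)\,\pi(\mathrm di).$$

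If $\pi$ is uniform on a finite set, $\beta=1/|S|$, and rewards are at most $c$, then $v_N$ is the largest average of any arm over the first $N$ periods.

**Theorem 2.2.** (a) *Under Policy C, $\mathrm E[(v_N-r_N)^+]\to0$ uniformly over all reward arrays.*

(b) *Under Policy D, $\limsup_N(v_N-r_N)\le0$ almost surely for every reward array.*

(c) *For every stationary memoryless policy there are two equally likely arms, with deterministic rewards in $\{0,\frac12,1\}$, for which $\limsup_N(v_N-r_N)>0$ almost surely. Here $\beta=\frac12$ and $c=1$.*

Thus a counter is needed only when one asks both for arbitrary rewards and for almost sure convergence. The last theorem concerns the randomization of $K$.

**Theorem 2.3.** *In the i.i.d. case, suppose that rewards are known to lie in a set $V\subset[0,\infty)$. There is a stationary memoryless policy with a nonrandomized stopping rule that is optimal for all such sets of arms if and only if $V$ has at most two elements.*

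In particular, the Bernoulli problem of [8] has a nonrandomized stationary policy that is optimal for every prior.

**Remark 2.1.** The weight $w_k$ is the expected time per draw that index $k$ would use if its target were always met. By (C1), a single late index uses very little. By (C3), all indices up to one with a low target are outweighed by slightly higher targets before the next low target appears. The price is that low targets are extremely sparse, and we claim no useful rate of convergence. Note also that our benchmark is the best arm. A player with memory can sometimes beat it by predicting dependent rewards.

## 3. The proofs

We use two standard martingale facts (see [7, Chapter 2]). The first is the conditional Borel–Cantelli lemma: almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum. The second follows from martingale convergence and Kronecker's lemma.

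**(M)** Let $\zeta_m$ be adapted to $(\mathcal F_m)$, let $0<s_m\uparrow\infty$ be predictable, and let $\zeta_m/s_m$ be bounded. Almost surely on the event $\sum_m\mathrm E[\zeta_m^2\mid\mathcal F_{m-1}]/s_m^2<\infty$, we have $\sum_{m\le n}(\zeta_m-\mathrm E[\zeta_m\mid\mathcal F_{m-1}])=o(s_n)$.

### 3.1. Proof of Theorem 2.1

We first check that the policy exists.

**Lemma 3.1.** *There are sequences $(\theta_k)$ and $(p_k)$ satisfying (C1)–(C3).*

*Proof.* We write the list $\theta_1,\theta_2,\dots$ in stages $n=1,2,\dots$. Stage $n$ uses routines $Q_0,\dots,Q_{n^2+1}$, the last of which does nothing. For $u\le n^2$, if $Q_u$ is called when the list has length $k$, it does the following.

1. Call $Q_{u+1}$.
2. Repeat $n8^k+3k$ times: append $u/n$ to the list, then call $Q_{u+1}$.

The number of repetitions is fixed at the moment of the call, so each routine terminates, by downward induction on $u$. Stage $n$ is one call of $Q_0$.

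If $\theta_k$ is written in stage $n$, set $w_k=\gamma/n$, with $\gamma$ chosen so that $\sum_kw_k4^{-k}=1$. Then $\gamma\ge3$. Since $w_k\to0$ and $w_k\theta_k\le\gamma$, (C1) holds. Stage $n$ writes at least $n$ zeros, which gives (C2).

For (C3), let $\theta_k=u'/n\le a$ be written in stage $n$, where $n$ is so large that $u=\lfloor an\rfloor+1$ satisfies $u\le n^2$ and $u/n\le b$. Entry $k$ is followed immediately by a call of $Q_{u'+1}$. As $u'<u$, step 1 shows that $Q_u$ is called before anything else is written. This call writes only entries greater than $a$, and $n8^k+3k$ of them equal $u/n$. At least $n8^k$ of these have index at least $3k$, and each has weight $\gamma/n$. ∎

Let visit $m$ have index $K_m$ and length $\tau_m$, and let it consist of the pulls $s_m+1,\dots,s_m+\tau_m$. We say that it *starts at* $s_m$, so $s_1=0$. Let $\mathcal F_m$ be generated by the whole reward array and the draws for the first $m$ visits. Put

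$$M_N=\#\{m:s_m<N\},\qquad L_N=\sum_{m\le M_N}\theta_{K_m}2^{K_m}.$$

If a visit reaches pull $n>2^{K_m}$, it met its target after pull $n-1$. Hence, for every $n\le\tau_m$,

$$\text{the first $n$ pulls of visit $m$ earn at least }\theta_{K_m}(n-2^{K_m}).\tag{3.1}$$

A visit with target $0$ always lasts $4^{K_m}$ pulls. By (C2), the $\tau_m$ therefore dominate i.i.d. positive integers that have infinite mean and do not depend on the array. The strong law, bounded convergence, Wald's identity and (C1) give

$$M_N/N\to0\quad\text{and}\quad L_N/N\to0,\tag{3.2}$$

both almost surely and in mean, the latter uniformly over arrays.

The next definitions and lemma apply to any array. Fix $c>0$ and $0\le a<b<d$, and write

$$Y_i(s,n)=\frac1n\sum_{t=s+1}^{s+n}\min(X_i(t),c).$$

Call an index $k$, or a visit with that index, *low* if $\theta_k\le a$. Choose a low index $k_1$ from which the inequality in (C3) holds onward. Let $k_1<k_2<\cdots$ list the low indices from $k_1$ on, and put $h_j=4^{k_j}$. By (C3), $k_{j+1}>3k_j$. At most one $j$ has $h_j\le x<h_{j+1}$, so

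$$\psi(x):=\sum_{j:\,h_{j+1}>x}p_{k_j}\min(h_j,x)\le\tfrac73\sup_{j:\,h_{j+1}>x}w_{k_j}\to0\quad\text{as }x\to\infty.\tag{3.3}$$

Say that time $s$ is *$j$-good for arm $i$* if

$$Y_i(s,n)\ge b\quad\text{for all }8^{k_j}\le n\le h_{j+1}.$$

Let $G_j(i,x)$ count the starting times $s_m<x$ that are $j$-good for $i$, whichever arm is actually drawn there. Such starts are rare, because each has a chance of producing a very long visit.

**Lemma 3.2.** *Let $Z_j=\sup_{x\ge h_{j+1}}x^{-1}\int G_j(i,x)\,\pi(\mathrm di)$. Then $\mathrm E[Z_j]\le6\cdot8^{-k_j}$, and consequently*

$$\mathrm E\Big[\sum_jh_jZ_j\Big]\le12\cdot2^{-k_1}.\tag{3.4}$$

*Proof.* Write $h=h_{j+1}$, $D_m=\min(\tau_m/h,1)$ and $g_m=\pi\{i:s_m\text{ is $j$-good for }i\}$. Suppose that visit $m$ draws an arm for which $s_m$ is $j$-good, and an index $l$ with $3k_j\le l<k_{j+1}$ and $\theta_l\le b$. It then lasts exactly $4^l\le h$ pulls. By (C3),

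$$\mathrm E[D_m\mid\mathcal F_{m-1}]\ge8^{k_j}g_m/h.$$

Since $\mathrm e^{-y}\le1-y/2$ on $[0,1]$, the process

$$\exp\Big\{\sum_{m\le n}\Big(\frac{8^{k_j}g_m}{2h}-D_m\Big)\Big\},\qquad n\ge0,$$

is a supermartingale. The supremum $W\ge0$ of its logarithm satisfies $\mathrm P(W>y)\le\mathrm e^{-y}$, so $\mathrm E[W]\le1$. For $x\ge h$ we have $\sum_{s_m<x}D_m\le x/h+1$, and thus

$$\frac{8^{k_j}}{2h}\sum_{s_m<x}g_m\le\frac xh+1+W\le\frac xh(2+W).$$

This gives $Z_j\le2(2+W)8^{-k_j}$, and both bounds follow. ∎

Now assume that $(X_I(t))$ is stationary. By the ergodic theorem, $\nu_i=\lim_nY_i(0,n)$ exists almost surely for $\pi$-almost every $i$. Define

$$A=\{i:\nu_i>d\},\qquad\rho_i(s)=\inf\{r\ge1:Y_i(s,n)\ge d\text{ for all }n\ge r\},$$

where $r$ ranges over integers, and let $\phi_j(s)=h_{j+1}/\max(s,h_{j+1})^2$.

**Lemma 3.3.** *Almost surely on the event $\{\pi(A)>0\}$, we have $\sum_m\sum_j\phi_j(s_m)<\infty$.*

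*Proof.* For a given arm $i$, each pair $(m,j)$ satisfies at least one of the following:

1. $s_m$ is $j$-good for $i$;
2. $8^{k_j}<\rho_i(s_m)\le s_m$;
3. $\rho_i(s_m)>s_m$.

It suffices to show that, almost surely, each kind of pair makes a finite contribution for almost every $i\in A$.

For the first kind, write $\phi_j(s)=\int_{\max(s,h_{j+1})}^\infty2h_{j+1}x^{-3}\,\mathrm dx$. The contribution, integrated over $i$, equals

$$\sum_j\int_{h_{j+1}}^\infty\frac{2h_{j+1}}{x^3}\int G_j(i,x)\,\pi(\mathrm di)\,\mathrm dx\le2\sum_jZ_j,$$

which is almost surely finite by Lemma 3.2.

For the second kind, enlarge the sum from starting times to all $s\ge1$. Each $\rho_I(s)$ is distributed as $\rho=\rho_I(0)$, and $\sum_{s\ge r}\phi_j(s)\le2\min(1,h_{j+1}/r)$ for $r\ge1$. Hence

$$\mathrm E\sum_j\sum_{s\ge1}\phi_j(s)\mathbf 1\{8^{k_j}<\rho_I(s)\le s\}\le2\,\mathrm E\sum_j\mathbf 1\{8^{k_j}<\rho<\infty\}\min\Big(1,\frac{h_{j+1}}\rho\Big).$$

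In the last sum the terms with $h_{j+1}\le\rho$ total at most $\frac43$, and at most one $j$ has $8^{k_j}<\rho<h_{j+1}$. The expectation is therefore finite.

For the third kind, the truncated partial sums of arm $i$ are $\nu_in+o(n)$. This implies $\sup_{n\ge s}|Y_i(s,n)-\nu_i|\to0$ as $s\to\infty$. So for $i\in A$ only finitely many $s$ have $\rho_i(s)>s$, and each contributes at most $\sum_j1/h_{j+1}$. ∎

**Lemma 3.4.** *Almost surely on $\{\pi(A)>0\}$, only $o(N)$ of the first $N$ pulls belong to low visits.*

*Proof.* For large $N$, define $j=j(N)$ by $h_{j+1}\le N<h_{j+2}$. Call a low visit *short* if its index is at most $k_j$, and *long* otherwise.

Let $H_N$ count the pulls up to time $N$ in short visits. Suppose that pull $t+1$ belongs to a short visit starting at $s$, so $0\le t-s<h_j$. If $\rho_i(t)\le h_j$, then for every $n\ge8^{k_j}\ge2h_j$,

$$nY_i(s,n)\ge(n-t+s)\,Y_i(t,n-t+s)\ge d(n-h_j)\ge d(1-2^{-k_j})n.$$

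For large $j$ the right side is at least $bn$, so $s$ is $j$-good for $i$. Therefore, for every $i$,

$$H_N\le\#\{0\le t<N:\rho_i(t)>h_j\}+h_jG_j(i,N).$$

Integrating over $A$ gives

$$\pi(A)\frac{H_N}N\le\int_A\frac{\#\{0\le t<N:\rho_i(t)>h_j\}}N\,\pi(\mathrm di)+h_jZ_j.\tag{3.5}$$

Let $\mathcal I$ be the invariant $\sigma$-field of $(X_I(t))$. For fixed $r$, the set $\{t:\rho_I(t)>r\}$ has density $\mathrm P(\rho_I(0)>r\mid\mathcal I)$. As $r\to\infty$ this decreases to zero on the invariant event $\{\nu_I>d\}$, because $\rho_I(0)$ is finite there. Since $h_{j(N)}\to\infty$, almost surely the integrand in (3.5) tends to zero for almost every $i\in A$. Bounded convergence and (3.4) give $H_N=o(N)$ on $\{\pi(A)>0\}$.

For long visits, put $\xi_m=h_l$ if $K_m=k_l$ for some $l\ge2$ with $h_{l+1}>s_m$, and put $\xi_m=0$ otherwise. A long visit starting before $N$ has index $k_l$ with $l\ge j+1$, so $h_{l+1}>N>s_m$. Such visits therefore have total length at most $\sum_{m\le M_N}\xi_m$.

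Let $\zeta_m=\min(\xi_m,s_m)$. For $m\ge2$ we have $\mathrm E[\zeta_m\mid\mathcal F_{m-1}]\le\psi(s_m)$ and

$$\mathrm P(\xi_m\ne\zeta_m\mid\mathcal F_{m-1})\le\frac{\mathrm E[\zeta_m^2\mid\mathcal F_{m-1}]}{s_m^2}\le\Big(\sup_kw_k\Big)\sum_l\phi_l(s_m).$$

By Lemma 3.3 the right side is summable on $\{\pi(A)>0\}$. On this event $\xi_m=\zeta_m$ for all large $m$, and (M) and (3.3) give $\sum_{m\le n}\xi_m=o(s_n)+o(n)=o(s_n)$. Taking $n=M_N$, for which $s_n<N$, finishes the proof. ∎

By (3.1), (3.2) and Lemma 3.4, $\liminf_Nr_N\ge a$ almost surely on $\{\pi(A)>0\}$. This holds simultaneously for all rational $0\le a<b<d$ and all positive integers $c$. The ergodic theorem for nonnegative variables gives

$$\nu_I=\mathrm E[\min(X_I(1),c)\mid\mathcal I]\ \uparrow\ \mathrm E[X_I(1)\mid\mathcal I]=\mu_I\quad\text{as }c\to\infty.$$

Thus, almost surely on $\{\mu^*>a\}$, some choice of $b$, $d$ and $c$ has $\pi(A)>0$. The first assertion of the theorem follows.

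For the second, the tail condition gives a distribution $F$ with finite mean that stochastically dominates every $F_i$. The reward $R_t$ received at time $t$ then satisfies

$$R_t\le\min(R_t,c)+(F^{-1}(U_t)-c)^+.$$

Given the observed past, the first term has mean at most $\mu^*$. The strong laws for bounded martingale differences and for i.i.d. variables give $\limsup_Nr_N\le\mu^*+\mathrm E[(F^{-1}(U_1)-c)^+]$. Let $c\to\infty$. ∎

### 3.2. Proof of Theorem 2.2

By conditioning, we may take the array to be deterministic in (a) and (b). From (C1),

$$x\,\mathrm P(4^K>x)\le\tfrac43\sup_{k:\,4^k>x}w_k\to0\quad\text{as }x\to\infty.\tag{3.6}$$

We use Bishop's inequality ([4]; see also [2, Section 4]) in the following form. *If a stationary sequence takes values in $[0,c]$ and $0\le b<d$, then the expected number of times its running averages pass from below $b$ to above $d$ is at most $c/(d-b)$.*

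**Part (a).** Fix $\varepsilon>0$, and let $a$ range over the multiples of $\varepsilon$ in $[0,c]$. Let $T_a(i)$ be the total length of the visits $m<M_N$ with

$$\theta_{K_m}\le a\quad\text{and}\quad Y_i(s_m,\tau_m)>a+2\varepsilon.$$

Every visit $m<M_N$ with $Y_i(s_m,\tau_m)>\theta_{K_m}+3\varepsilon$ is counted in some $T_a(i)$. Compare the policy with arm $i$ visit by visit using (3.1), and average over any set of arms of measure at least $\beta$. This gives

$$N(v_N-r_N)^+\le3\varepsilon N+c(N-s_{M_N})+L_N+\frac c\beta\sum_a\int T_a(i)\,\pi(\mathrm di).\tag{3.7}$$

For each $\delta>0$, (3.6) gives $\mathrm P(N-s_{M_N}>\delta N)\le N\mathrm P(4^K>\delta N)\to0$. With (3.2), the second and third terms of (3.7) have expectation $o(N)$ uniformly over arrays.

Now fix $a$, put $b=a+\varepsilon$ and $d=a+2\varepsilon$, and use the notation of Lemma 3.2. The visits counted in $T_a(i)$ are of four kinds.

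1. Those with $K_m<k_1$ have total length at most $4^{k_1}M_N$.
2. Those with $K_m=k_j$ and $h_{j+1}>N$ have expected total length at most $N\psi(N)$.
3. Those with $K_m=k_j$, $h_{j+1}\le N$, and $s_m$ $j$-good for $i$ have total length at most $N\sum_jh_jZ_j$ after integration over $i$.
4. The rest have $K_m=k_j$ and $h_{j+1}\le N$, with $s_m$ not $j$-good for $i$.

Let $J_i(s)$ be the set of $j$ with $h_{j+1}\le N$ for which there are $2^{k_j}\le n<n'\le h_{j+1}$ satisfying

$$Y_i(s,n)>d\quad\text{and}\quad Y_i(s,n')<b.$$

A visit of the fourth kind has $j\in J_i(s_m)$, as we see by taking $n=\tau_m<8^{k_j}$. The sets $J_i(s)$ are deterministic, and a visit with index $k_j$ starts at a given $s$ with probability at most $p_{k_j}$. So the fourth kind has expected total length at most $\eta\sum_{s<N}|J_i(s)|$, where $\eta=\sup_{k\ge k_1}w_k$.

Let $u_i(s)$ count the passages of $Y_i(s,n)$, $1\le n\le N$, from below $b$ to above $d$. The intervals $[2^{k_j},h_{j+1}]$ with $j$ of one parity are disjoint, since $k_{j+2}>3k_{j+1}$. Hence $|J_i(s)|\le2(u_i(s)+1)$.

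Repeat the first $2N$ truncated rewards of arm $i$ periodically, starting at a uniformly chosen position. Bishop's inequality for this stationary sequence gives $\sum_{s<N}u_i(s)\le2Nc/\varepsilon$. Combining the four kinds with (3.2)–(3.4), we obtain

$$\limsup_{N\to\infty}\ \sup_{\text{arrays}}\ \frac1N\,\mathrm E\int T_a(i)\,\pi(\mathrm di)\le12\cdot2^{-k_1}+\eta\Big(2+\frac{4c}\varepsilon\Big).$$

The left side does not depend on $k_1$, so letting $k_1\to\infty$ shows that it is zero. Since $\varepsilon$ was arbitrary, (3.7) proves (a).

**Part (b).** Let $e(N)\to0$ be the supremum over arrays of the expectation in (a). By (3.6) there are positive integers $n(m)\le m^{2/3}$ with

$$n(m)/\sqrt m\to\infty\quad\text{and}\quad n(m)\,\mathrm P(4^K>\sqrt m)\to0.$$

Divide the play of Policy D into consecutive blocks. If block $q$ starts at time $t_q$ with visit number $m_q$, put $n_q=n(m_q)$, and end the block with the visit that contains its $n_q$th pull. Its length lies between $n_q$ and $n_q+\lceil\sqrt{2m_q}\rceil$.

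Let $\Delta_q$ be the length of the block multiplied by $(v-r)^+$, where $v$ and $r$ are computed on that block alone. Then $0\le\Delta_q\le Cn_q$ for a constant $C$. For the first $n_q$ pulls, Policy D agrees with Policy C started at $t_q$ unless one of the next $n_q$ indices has $4^K>\sqrt{m_q}$. Applying (a) to the shifted array gives

$$\mathrm E[\Delta_q\mid\text{earlier blocks}]\le n_qe(n_q)+cn_q^2\,\mathrm P(4^K>\sqrt{m_q})+c\lceil\sqrt{2m_q}\rceil=o(n_q).$$

For $q\ge2$ we have $n_q\le(t_q+1)^{2/3}\le2t_q^{2/3}$. Thus $n_q^2/t_q^2$ is at most a constant multiple of $\sum_{t=t_q+1}^{t_q+n_q}t^{-4/3}$, and so is summable in $q$. By (M), $\sum_{q\le Q}\Delta_q=o(t_Q)$ almost surely.

A supremum of sums is at most the sum of the suprema. Hence, for $t_Q<N\le t_{Q+1}$,

$$N(v_N-r_N)\le\sum_{q<Q}\Delta_q+c(t_{Q+1}-t_Q)=o(N).$$

**Part (c).** Let $\tau\le\infty$ be the length of a visit under the given policy when every reward is $\frac12$.

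If $\mathrm E[\tau]<\infty$, take constant arms paying $0$ and $\frac12$. Either the policy eventually stays on the first arm, or the strong law shows that it pulls that arm with lower frequency at least $1/(1+\mathrm E[\tau])$. The claim follows in this case.

Suppose instead that $g(t):=\mathrm E[\min(\tau,t)]\to\infty$, and put $t_j=16^j$. Independently for each $j\ge1$, choose one of the two arms and one of the two windows $(t_j,2t_j]$ and $(4t_j,8t_j]$, with all four choices equally likely. The chosen arm pays $1$ during the chosen window. All other rewards are $\frac12$.

Say that window $j$ is *missed* if the chosen arm is never pulled during it. The earlier windows have total length less than $t_j/2$. If the window $(t,2t]$ is missed, then by time $2t$ the chosen arm has paid at least $t+t/2$, while the policy has earned at most $t+t/4$. So $v_{2t}-r_{2t}\ge\frac18$.

Condition on the earlier choices and on the play up to $t_j$. Consider the fictitious continuation, with the same random draws by the player, in which all later rewards are $\frac12$. We claim that in this continuation one of the two windows lies within a single visit with probability at least

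$$\alpha_j=\frac{t_j\,\mathrm P(\tau>8t_j)}{g(t_j)}.$$

If the first window does not lie within one visit, let $s$ be the first starting time in $(t_j,2t_j)$. From $s$ on, visit lengths are independent copies of $\tau$. The lengths of the visits starting in $[s,s+t_j)$, each truncated at $t_j$, sum to at least $t_j$. By Wald's identity, the expected number of these visits is at least $t_j/g(t_j)$. At most one of them lasts more than $8t_j$ pulls, so one does with probability at least $\alpha_j$. That visit covers the second window, which proves the claim.

When a window lies within one visit, with probability $\frac14$ we choose that window and the other arm. The real and fictitious plays then agree until the window ends, and it is missed. The conditional probability of a miss is therefore at least $\alpha_j/4$.

Since $g(8t_{j+1})-g(8t_j)\le120t_j\mathrm P(\tau>8t_j)$,

$$120\,\alpha_j\ge\frac{g(8t_{j+1})-g(8t_j)}{g(8t_j)}\ge\ln\frac{g(8t_{j+1})}{g(8t_j)}.$$

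Thus $\sum_j\alpha_j=\infty$, and almost surely infinitely many windows are missed. By Fubini's theorem the same holds for some fixed choice of the windows and arms. ∎

### 3.3. Proof of Theorem 2.3

Suppose that $V$ contains $x<y<z$, and apply a nonrandomized rule to the constant sequence $y,y,\dots$. If it stops, then with two equally likely constant arms $x$ and $y$ it spends a positive fraction of its time on $x$. If it never stops, then with constant arms $y$ and $z$ it stays on $y$ forever with positive probability. In neither case is it optimal for all sets of arms.

The case $|V|=1$ is trivial, so by an affine change we may assume that $V=\{0,1\}$. We simulate $K$ from the rewards by von Neumann's method [12], using the following rule.

1. Pull the new arm once, and discard it if it pays $0$.
2. Otherwise pull it in pairs. Read $01$ and $10$ as the bits $0$ and $1$, and ignore other pairs. Treat the bits as the binary digits of a uniform variable, and stop when they determine $K$ by inversion of its distribution function.
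3. Carry out a visit of Policy C on this arm with this $K$, counting only new pulls.

Since $\mathrm P(K>n)=O(4^{-n})$, the first $n$ fair bits fail to determine $K$ with probability $O(n2^{-n})$. The number $B$ of bits needed therefore has finite mean.

There is nothing to prove if $\mu^*=0$. If arms of mean $1$ have positive probability, the policy eventually draws one and remains in step 2 forever, which is optimal. Exclude these two cases.

On an arm of mean $\mu\in(0,1)$ the bits are independent and fair, and by Wald's identity each costs $1/\mu$ zero rewards on average. Step 2 is reached with probability $\mu$. So steps 1 and 2 produce at most $1+\mathrm E[B]$ zeros per draw in expectation.

The pulls made in step 3, taken by themselves, form a run of Policy C with arms drawn from the distribution proportional to $\mu_i\,\pi(\mathrm di)$. The essential supremum of the means under this distribution is still $\mu^*$. By Theorem 2.1, step 3 produces at most $(1-\mu^*)N+o(N)$ zeros by time $N$.

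By (3.2), step 3 has been entered only $o(N)$ times by then. The strong law shows that steps 1 and 2 have produced $o(N)$ zeros. Hence $\liminf_Nr_N\ge\mu^*$ almost surely. ∎

## References

[1] Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32,** 48–77.

[2] Avigad, J., Gerhardy, P. and Towsner, H. (2010). Local stability of ergodic averages. *Trans. Amer. Math. Soc.* **362,** 261–288. Section numbering as in arXiv:0706.1512.

[3] Berry, D. A., Chen, R. W., Zame, A., Heath, D. C. and Shepp, L. A. (1997). Bandit problems with infinitely many arms. *Ann. Statist.* **25,** 2103–2116.

[4] Bishop, E. (1966). An upcrossing inequality with applications. *Michigan Math. J.* **13,** 1–13.

[5] Chan, H. P. and Hu, S. (2018). Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

[6] Feige, U., Koren, T. and Tennenholtz, M. (2017). Chasing ghosts: competing with stateful policies. *SIAM J. Comput.* **46,** 190–223. arXiv:1407.7635.

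[7] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

[8] Herschkorn, S. J., Peköz, E. and Ross, S. M. (1996). Policies without memory for the infinite-armed Bernoulli bandit under the average-reward criterion. *Prob. Eng. Inf. Sci.* **10,** 21–28.

[9] Liau, D., Price, E., Song, Z. and Yang, G. (2018). Stochastic multi-armed bandits in constant space. In *Proc. AISTATS 2018*. arXiv:1712.09007.

[10] Peköz, E. A. (2003). Some memoryless bandit policies. *J. Appl. Prob.* **40,** 250–256.

[11] Tarrès, P. and Vandekerkhove, P. (2012). On ergodic two-armed bandits. *Ann. Appl. Prob.* **22,** 457–476.

[12] von Neumann, J. (1951). Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12,** 36–38.
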